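# A Short Unified Convergence Proof for Federated Zeroth-Order Optimization with Direction Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider FedZOO and FedVRZO, two federated zeroth-order methods of Dang and Li for constrained nonsmooth nonconvex stochastic optimization. The existing proof of their stationarity bounds controls client drift through a discrete Grönwall argument and a heterogeneity measure. It also treats the two methods separately and imports a moment bound derived from Lévy's concentration inequality. We give one short, self-contained proof for both methods that uses none of these tools. The drift is bounded by the triangle inequality in mean square, both sampling errors follow from one covariance count, and the moment bound follows by integrating along a half circle. The resulting theorem implies the original bounds term by term under the same assumptions. It has smaller constants, no heterogeneity term, and no condition on the local stepsize.

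## I. Introduction

In federated optimization, $M$ clients cooperate through a server to minimize a weighted sum of their objectives. We consider the problem

$$
\min_{x\in\mathcal X}\ f(x):=\sum_{i=1}^M p_if_i(x),\qquad f_i(x):=\mathbb E_{\xi\sim\mathcal D_i}[F_i(x,\xi)], \tag{1}
$$

where $\mathcal X\subseteq\mathbb R^n$ is nonempty, closed and convex, and the positive weights $p_i$ sum to one. The losses $F_i(\cdot,\xi)$ are Lipschitz but need not be smooth or convex, and only their values can be observed. Dang and Li [1] introduced FedZOO and FedVRZO for (1). Their main results, [1, Theorems 1 and 2], bound the expected squared projected gradient mapping of the smoothed objective. This paper gives a simpler proof of those results.

We write $\|\cdot\|$ for the Euclidean norm and $\Pi_{\mathcal C}$ for the projection onto a closed convex set $\mathcal C$. For a random vector or scalar $Y$, we set $\|Y\|_{\rm rms}:=(\mathbb E\|Y\|^2)^{1/2}$. This is a norm, so it obeys the triangle inequality.

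### A. Related Work

Spherical zeroth-order estimators rest on the divergence-theorem formula for the gradient of a ball average [2]. Shamir [3] used concentration of measure to show that the symmetric two-point estimator has second moment linear in the dimension. The explicit constant $16\sqrt{2\pi}$ appears in [4] and in [5, Lemma 2.4], from which [1] imports it. Akhavan et al. [6, Lemma 7] use the Poincaré inequality on the sphere instead, which gives a better constant than ours but relies on that inequality. We adapt the rotation argument of Maurey and Pisier [7], whose extension beyond Gaussian measures is studied by Bobkov and Volzone [8].

Client drift is usually handled in one of two ways. When stochastic gradients have uniformly bounded second moments, Stich [9] and Yu et al. [10, Lemma 1] simply add up the local steps. Without such a bound, one solves a recursion involving gradient heterogeneity, as in [11]. The analysis in [1] takes the second route, and to our knowledge it is the only existing proof of the bounds considered here. We take the first route, with client-specific bounds. Table I compares the two proofs.

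**Table I. Comparison of the two convergence proofs**

| | Dang and Li [1] | This paper |
|---|---|---|
| Client drift | Moment recursion, discrete Grönwall inequality, heterogeneity measure | Triangle inequality |
| Two-point second moment | Imported, based on Lévy concentration | Proved by one integral |
| Sampling error | Two analyses, with an enlarged filtration for FedZOO | One covariance count |
| Stationarity bound | Proved for each method | Proved once |
| Local stepsize | Restricted when there are several local steps | Arbitrary |

### B. Motivation

The proof in [1] bounds a local gradient by the client's gradient at the server iterate plus a multiple of the local displacement. The displacement then appears on both sides of its own estimate. This feedback is the source of the Grönwall argument, the exponential constant and the stepsize restriction, and the comparison at the server iterate brings in the heterogeneity measure.

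The feedback is avoidable. Smoothing preserves Lipschitz constants, so each local direction is bounded in mean square wherever it is evaluated. A client that takes $k$ steps therefore moves at most $k$ times a known step length. If we average these distances over the clients before squaring, we obtain the weighted Lipschitz constant that appears in the bounds of [1].

### C. Main Contributions

1. We prove a single stationarity bound for FedZOO and FedVRZO (Theorem 1). The proof uses three short lemmas, all proved here from calculus and elementary probability.
2. We show that this bound contains [1, Theorems 1 and 2] (Corollary 1) and yields the rates and complexities of [1] (Corollary 2). The drift constant decreases from more than $2$ to $1/4$, and the spherical constant from $16\sqrt{2\pi}$ to $5$.

The algorithms, the splitting of the direction error into drift and noise, and the descent inequality of Lemma 2 are taken from [1], as is the argument for (7b). We reprove everything we use. Counting covariances by shared indices is Hoeffding's method for U-statistics [12]. The individual tools are thus classical, and the contribution is the shorter proof they give.

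### D. Organization

Sections II and III recall the estimator and the algorithms. Section IV states the results, and Section V concludes. All proofs are in the two appendices.

## II. Preliminaries

### A. Spherical Smoothing and Two-Point Estimation

Let $u$ be uniform on the closed unit ball $\mathbb B\subset\mathbb R^n$, and let $v$ be uniform on the unit sphere $\mathbb S$. For a function $\varphi$ and a radius $\eta>0$, the ball average and the two-point estimator are

$$
\varphi_\eta(x):=\mathbb E_u[\varphi(x+\eta u)],\qquad 
D_\eta\varphi(x;v):=\frac{n}{2\eta}\bigl[\varphi(x+\eta v)-\varphi(x-\eta v)\bigr]v. \tag{2}
$$

We write $f_{i,\eta}$ for the ball average of $f_i$, so that $f_\eta=\sum_ip_if_{i,\eta}$. The estimator in (2) with $\varphi=F_i(\cdot,\xi)$ is denoted by $\widehat g_{i,\eta}(x;\xi,v)$.

### B. Projected Gradient Mapping

For $\alpha>0$ and $x\in\mathcal X$, stationarity is measured by

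$$
\mathcal G_{\eta,\alpha}(x):=\frac1\alpha\Bigl[x-\Pi_{\mathcal X}\bigl(x-\alpha\nabla f_\eta(x)\bigr)\Bigr].
$$

Its zeros are the stationary points of $f_\eta$ on $\mathcal X$. Their relation to Clarke stationarity for (1) is discussed in [1], [5] and is not needed below.

## III. Federated Zeroth-Order Algorithms

### A. Direction-Aggregation Strategy

Fix $x_0\in\mathcal X$, integers $T,K\ge1$, a radius $\eta>0$, a server stepsize $\alpha>0$, and local stepsizes $\gamma_t>0$. In round $t$, client $i$ starts from $x_{i,t,0}=x_t$ and computes a direction $g_{i,t,k}$ at $x_{i,t,k}$ for $k=0,\dots,K-1$. The client and server updates are

$$
x_{i,t,k+1}=\Pi_{\mathcal X}(x_{i,t,k}-\gamma_tg_{i,t,k}),\qquad 0\le k<K-1, \tag{3}
$$

$$
d_t=\frac1K\sum_{i=1}^M\sum_{k=0}^{K-1}p_i\,g_{i,t,k},\qquad x_{t+1}=\Pi_{\mathcal X}(x_t-\alpha d_t). \tag{4}
$$

The output is $x_R$, where $R$ is uniform on $\{0,\dots,T-1\}$ and independent of everything else.

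### B. FedZOO and FedVRZO

At each local step, the client draws fresh samples $\xi^b$ and directions $v^j$, whose indices $(i,t,k)$ we suppress. Both methods of [1] then set

$$
g_{i,t,k}=\frac1{|I_t|}\sum_{(b,j)\in I_t}\widehat g_{i,\eta}(x_{i,t,k};\xi^b,v^j). \tag{5}
$$

They differ only in the index set, which is determined by prescribed positive integer budgets.

- **FedZOO** uses the grid $I_t=\{1,\dots,B_t\}\times\{1,\dots,Q_t\}$, so that all directions share one minibatch.
- **FedVRZO** uses the diagonal $I_t=\{(j,j):1\le j\le N_t\}$, so that each direction has its own sample.

One local direction costs $2|I_t|$ function evaluations.

## IV. Convergence Analysis

### A. Common Conditions

Let $\mathcal F_{t,k}$ be the history before the draws at local step $k$ of round $t$. It determines the points $x_{i,t,k}$ and all earlier directions. Fix $\eta_0>0$ and put $\mathcal X_{\eta_0}:=\mathcal X+\eta_0\mathbb B$. The following assumptions are those of [1].

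**Assumption 1 (Lipschitz losses).** For each $i$ and almost every $\xi\sim\mathcal D_i$, the function $F_i(\cdot,\xi)$ is $\widetilde L_i(\xi)$-Lipschitz on $\mathcal X_{\eta_0}$, where $L_i^2:=\mathbb E[\widetilde L_i(\xi)^2]<\infty$. The losses are integrable at some point of $\mathcal X_{\eta_0}$, and $f_{\inf}:=\inf_{\mathcal X_{\eta_0}}f>-\infty$.

**Assumption 2 (Conditional sampling).** Given $\mathcal F_{t,k}$, the samples and directions drawn by all clients at step $(t,k)$ are mutually independent. The samples of client $i$ have law $\mathcal D_i$, and the directions are uniform on $\mathbb S$.

We always take $0<\eta<\eta_0$. Composing the losses with $\Pi_{\mathcal X_{\eta_0}}$ changes neither the algorithms nor the smoothed objectives near $\mathcal X$. We may therefore assume that the Lipschitz bounds and the inequality $f\ge f_{\inf}$ hold on all of $\mathbb R^n$. Since $\mathbb E\widetilde L_i\le L_i$, each $f_i$ is finite and $L_i$-Lipschitz.

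Following [1], we exclude the trivial case in which all $L_i$ vanish, and define

$$
\begin{gathered}
\bar L:=\sum_ip_iL_i,\qquad \mathfrak L_1:=\sum_ip_iL_i^2,\qquad \mathfrak L_2:=\sum_ip_i^2L_i^2,\qquad \Delta_\eta:=f_\eta(x_0)-f_{\inf},\\
L_\eta:=\frac{\sqrt n\,\bar L}{\eta},\qquad L_{\max,\eta}:=\frac{\sqrt n\max_iL_i}{\eta},\qquad \rho_t:=\gamma_tKL_{\max,\eta},\qquad \chi_K:=\mathbf 1_{\{K\ge2\}}.
\end{gathered}
$$

The choice of method enters the analysis only through the sampling factor

$$
\theta_t:=\begin{cases}1/B_t+5n/Q_t&\text{for FedZOO},\\ 5n/N_t&\text{for FedVRZO}.\end{cases} \tag{6}
$$

### B. Auxiliary Results

**Lemma 1 (Smoothing and two-point estimation).** *If $\varphi:\mathbb R^n\to\mathbb R$ is $\ell$-Lipschitz, then $\varphi_\eta$ is continuously differentiable and, for all $x,y\in\mathbb R^n$,*

$$
\mathbb E_v[D_\eta\varphi(x;v)]=\nabla\varphi_\eta(x),\qquad \|\nabla\varphi_\eta(x)\|\le\ell, \tag{7a}
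$$

$$
\|\nabla\varphi_\eta(x)-\nabla\varphi_\eta(y)\|\le\frac{\sqrt n\,\ell}{\eta}\|x-y\|, \tag{7b}
$$

$$
\mathbb E_v\|D_\eta\varphi(x;v)\|^2\le5n\ell^2. \tag{7c}
$$

*Proof:* See Appendix I.

In particular, $\|\nabla f_{i,\eta}\|\le L_i$, each $\nabla f_{i,\eta}$ is $L_{\max,\eta}$-Lipschitz, and $\nabla f_\eta$ is $L_\eta$-Lipschitz.

**Lemma 2 (Inexact projected descent).** *For $x\in\mathcal X$, $d\in\mathbb R^n$ and $0<\alpha\le1/L_\eta$, the point $x^+=\Pi_{\mathcal X}(x-\alpha d)$ satisfies*

$$
\|\mathcal G_{\eta,\alpha}(x)\|^2\le\frac2\alpha\bigl[f_\eta(x)-f_\eta(x^+)\bigr]+\|d-\nabla f_\eta(x)\|^2. \tag{8}
$$

*Proof:* See Appendix I.

### C. Convergence Analysis of FedZOO and FedVRZO

Let $e_{i,t,k}:=g_{i,t,k}-\nabla f_{i,\eta}(x_{i,t,k})$ denote the local sampling error.

**Lemma 3 (Sampling error).** *Under Assumptions 1 and 2, both methods satisfy*

$$
\mathbb E[e_{i,t,k}\mid\mathcal F_{t,k}]=0,\qquad \mathbb E\bigl[\|e_{i,t,k}\|^2\mid\mathcal F_{t,k}\bigr]\le\theta_tL_i^2. \tag{9}
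$$

*Proof:* See Appendix II.

**Theorem 1 (Stationarity bound).** *Let Assumptions 1 and 2 hold, with $0<\eta<\eta_0$ and $0<\alpha\le1/L_\eta$. For any local stepsizes $\gamma_t>0$, both methods satisfy*

$$
\mathbb E\|\mathcal G_{\eta,\alpha}(x_R)\|^2=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\mathcal G_{\eta,\alpha}(x_t)\|^2\le\frac{2\Delta_\eta}{\alpha T}+\frac2T\sum_{t=0}^{T-1}r_t, \tag{10}
$$

*where*

$$
r_t:=\frac{\chi_K}{4}\,\rho_t^2\,\bar L^2(1+\theta_t)+\frac{\mathfrak L_2\theta_t}{K}. \tag{11}
$$

*Proof:* See Appendix II.

To state the bounds of [1], let $\vartheta_t$ be given by (6) with $16\sqrt{2\pi}$ in place of $5$. Fix $\tau_{\rm l}\in(0,1)$ and set

$$
\zeta_\eta^2:=\sup_{x\in\mathcal X}\sum_ip_i\|\nabla f_{i,\eta}(x)-\nabla f_\eta(x)\|^2,
$$

$$
\mathcal E_t:=2e^{2\tau_{\rm l}^2}\chi_K\,\rho_t^2\bigl(\bar L^2+\zeta_\eta^2+\mathfrak L_1\vartheta_t\bigr)+\frac{\mathfrak L_2\vartheta_t}{K}. \tag{12}
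$$

This is the residual that [1] denotes by $\mathcal E_t$ for FedZOO and by $\widehat{\mathcal E}_t$ for FedVRZO.

**Corollary 1 (Theorems 1 and 2 of [1]).** *Under the hypotheses of Theorem 1, we have $r_t\le\mathcal E_t$ for every $t$. Hence (10) holds with $\mathcal E_t$ in place of $r_t$. The further hypothesis $\chi_K\rho_t\le\tau_{\rm l}$ of [1] is not required.*

*Proof:* See Appendix II.

**Remark 1 (Averaging before squaring).** Bounded-gradient analyses such as [10] pass to squared displacements before averaging over the clients. Here that would produce $\mathfrak L_1$ in place of $\bar L^2$ in (11), which is too weak for Corollary 1. For example, take two clients with $F_2=0$ and $F_1(x,\xi)=\xi\langle a,x\rangle$, where $\|a\|=1$ and $\xi$ is a uniform random sign. Then $\mathfrak L_1=p_1$, whereas the bracket in (12) tends to $p_1^2$ as the budgets grow. Working with $\|\cdot\|_{\rm rms}$ avoids this loss.

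For a given horizon $T$, the schedule of [1] uses $\varkappa:=\mathfrak L_2/\mathfrak L_1$, $\mathfrak s_T:=\max\{1,\varkappa T/K\}$, and

$$
\alpha=\frac1{L_\eta},\quad \rho_t=\frac{\rho_0}{\sqrt T},\quad B_t=\lceil\beta_B\mathfrak s_T\rceil,\quad Q_t=\lceil\beta_Qn\mathfrak s_T\rceil,\quad N_t=\lceil\beta_Nn\mathfrak s_T\rceil, \tag{13}
$$

with positive constants $\rho_0,\beta_B,\beta_Q,\beta_N$. Let $S:=1/\beta_B+5/\beta_Q$ for FedZOO and $S:=5/\beta_N$ for FedVRZO, and put $\mathfrak R:=\frac14\chi_K\rho_0^2\bar L^2(1+S)+\mathfrak L_1S$.

**Corollary 2 (Rate and complexity).** *Under the hypotheses of Theorem 1 and the schedule (13),*

$$
\mathbb E\|\mathcal G_{\eta,\alpha}(x_R)\|^2\le\frac{2L_\eta\Delta_\eta+2\mathfrak R}{T}. \tag{14}
$$

*Thus $\mathcal O(\epsilon^{-2})$ rounds give $\mathbb E\|\mathcal G_{\eta,\alpha}(x_R)\|\le\epsilon$. The number of function evaluations is $\mathcal O(MKn\epsilon^{-2}+Mn\varkappa^2\epsilon^{-6}/K)$ for FedZOO and $\mathcal O(MKn\epsilon^{-2}+Mn\varkappa\epsilon^{-4})$ for FedVRZO.*

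*Proof:* See Appendix II.

As in [1], the $\mathcal O$-notation hides the schedule constants and the numerator of (14).

## V. Conclusion

We proved the stationarity bounds for FedZOO and FedVRZO by one elementary argument. Because the losses are Lipschitz, each local step has a mean-square length bound that does not depend on the client's position. The drift can then be summed directly, with no recursion, heterogeneity measure or local stepsize condition. The two sampling schemes differ only in how often two summands share a sample or a direction.

## Appendix I. Proofs of Auxiliary Results

*Proof of Lemma 1:* For smooth $\varphi$, the divergence theorem and $|\mathbb S|=n|\mathbb B|$ give

$$
\nabla\varphi_\eta(x)=\frac n\eta\,\mathbb E_v[\varphi(x+\eta v)\,v]. \tag{15}
$$

An $\ell$-Lipschitz function is the uniform limit of its mollifications, which are smooth and $\ell$-Lipschitz. Along this approximation, $\varphi_\eta$, $D_\eta\varphi$ and the right side of (15) converge uniformly. It therefore suffices to treat smooth $\varphi$.

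The identity in (7a) follows from (15) and the symmetry $v\mapsto-v$. The bound in (7a) holds because an average of $\ell$-Lipschitz functions is $\ell$-Lipschitz. For a unit vector $z$, we have $\mathbb E\langle v,z\rangle^2=1/n$, so (15) gives

$$
\langle\nabla\varphi_\eta(x)-\nabla\varphi_\eta(y),z\rangle\le\frac{n\ell}{\eta}\|x-y\|\;\mathbb E|\langle v,z\rangle|\le\frac{\sqrt n\,\ell}{\eta}\|x-y\|.
$$

This proves (7b).

For $n=1$, (7c) follows from $\|D_\eta\varphi\|\le\ell$. For $n\ge2$, let $v,w$ be the first two columns of a uniformly random orthogonal matrix, and join $v$ to $-v$ by the half circle

$$
c(s)=v\cos s+w\sin s,\qquad 0\le s\le\pi.
$$

For each $s$, the pair $(c(s),c'(s))$ arises by multiplying the matrix on the right by a fixed rotation, so it has the same law as $(v,w)$. Hence, given $c(s)$, the velocity $c'(s)$ is uniform on the unit sphere of the $(n-1)$-dimensional space $c(s)^\perp$. Since $\|\nabla\varphi\|\le\ell$, the fundamental theorem of calculus and the triangle inequality give

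$$
\bigl\|\varphi(x+\eta v)-\varphi(x-\eta v)\bigr\|_{\rm rms}\le\eta\int_0^\pi\bigl\|\langle\nabla\varphi(x+\eta c(s)),c'(s)\rangle\bigr\|_{\rm rms}\,ds\le\frac{\pi\eta\ell}{\sqrt{n-1}}.
$$

Therefore

$$
\mathbb E\|D_\eta\varphi(x;v)\|^2\le\frac{\pi^2n^2\ell^2}{4(n-1)}\le\frac{\pi^2}{2}\,n\ell^2\le5n\ell^2. \qquad\blacksquare
$$

*Proof of Lemma 2:* Put $h=\nabla f_\eta(x)$, $G=\mathcal G_{\eta,\alpha}(x)$ and $q=(x-x^+)/\alpha$. Then $G$ and $q$ are the projections of $h$ and $d$ onto the closed convex set $(x-\mathcal X)/\alpha$, which contains $0$. The optimality conditions for these projections give

$$
\|G\|^2\le\langle h,G\rangle,\qquad \langle q,q-G\rangle\le\langle d,q-G\rangle.
$$

Smoothness and $\alpha L_\eta\le1$ give $\frac2\alpha[f_\eta(x^+)-f_\eta(x)]\le\|q\|^2-2\langle h,q\rangle$. Using the two optimality conditions in turn, we obtain

$$
\begin{aligned}
\tfrac2\alpha[f_\eta(x^+)-f_\eta(x)]+\|G\|^2
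&\le\|q\|^2-2\langle h,q\rangle+2\langle h,G\rangle-\|G\|^2\\
&=2\langle q-h,q-G\rangle-\|q-G\|^2\\
&\le2\langle d-h,q-G\rangle-\|q-G\|^2\ \le\ \|d-h\|^2. \qquad\blacksquare
\end{aligned}
$$

## Appendix II. Proofs for FedZOO and FedVRZO

*Proof of Lemma 3:* Condition on $\mathcal F_{t,k}$, so that $x=x_{i,t,k}$ is fixed. Write

$$
Z_{bj}=\widehat g_{i,\eta}(x;\xi^b,v^j),\qquad m(\xi)=\mathbb E_v[\widehat g_{i,\eta}(x;\xi,v)],\qquad \mu=\nabla f_{i,\eta}(x).
$$

Lemma 1 applied to $F_i(\cdot,\xi)$ gives $\mathbb E\|Z_{bj}\|^2\le5nL_i^2$ and $\mathbb E\|m(\xi)\|^2\le L_i^2$. Integrating over the sample first and applying (7a) to $f_i$ gives $\mathbb EZ_{bj}=\mu$. Thus $e_{i,t,k}$ is centered, and $\mathbb E\,m(\xi)=\mu$.

By (5), $\mathbb E\|e_{i,t,k}\|^2$ is the average of the covariances $\mathbb E\langle Z_{bj}-\mu,Z_{b'j'}-\mu\rangle$ over $I_t\times I_t$. There are three cases.

- If $j=j'$, the covariance is at most $5nL_i^2$ by the Cauchy–Schwarz inequality.
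- If $j\ne j'$ and $b=b'$, integrating over the two directions first gives $\mathbb E\|m(\xi)-\mu\|^2\le L_i^2$.
- Otherwise the two terms are independent, and the covariance is zero.

For the grid, the first case occurs with proportion $1/Q_t$ and the second with proportion at most $1/B_t$. For the diagonal, the proportions are $1/N_t$ and $0$. This proves (9). $\blacksquare$

*Proof of Theorem 1:* By (4), $d_t-\nabla f_\eta(x_t)=\widetilde e_t+\mathfrak d_t$, where the noise and the drift are

$$
\widetilde e_t:=\frac1K\sum_{i,k}p_i\,e_{i,t,k},\qquad 
\mathfrak d_t:=\frac1K\sum_{i,k}p_i\bigl[\nabla f_{i,\eta}(x_{i,t,k})-\nabla f_{i,\eta}(x_t)\bigr].
$$

The errors $e_{i,t,k}$ are orthogonal in mean square. Indeed, errors at the same step are conditionally independent and centered, and a later error is centered given a history that determines the earlier ones. Hence (9) gives

$$
\|\widetilde e_t\|_{\rm rms}^2\le\frac1{K^2}\sum_{i,k}p_i^2\,\theta_tL_i^2=\frac{\mathfrak L_2\theta_t}{K}. \tag{16}
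$$

For the drift, (9) and $\|\nabla f_{i,\eta}\|\le L_i$ give $\|g_{i,t,k}\|_{\rm rms}\le L_i\sqrt{1+\theta_t}$. Since $x_{i,t,k}\in\mathcal X$ and projection is nonexpansive, the step (3) has length at most $\gamma_t\|g_{i,t,k}\|$. The triangle inequality therefore yields $\|x_{i,t,k}-x_t\|_{\rm rms}\le k\gamma_tL_i\sqrt{1+\theta_t}$, and then

$$
\|\mathfrak d_t\|_{\rm rms}\le\frac{L_{\max,\eta}}K\sum_{i,k}p_i\,k\gamma_tL_i\sqrt{1+\theta_t}=\frac{K-1}{2K}\,\rho_t\bar L\sqrt{1+\theta_t}. \tag{17}
$$

As $(K-1)/K\le\chi_K$, (16) and (17) imply

$$
\mathbb E\|d_t-\nabla f_\eta(x_t)\|^2\le2\|\mathfrak d_t\|_{\rm rms}^2+2\|\widetilde e_t\|_{\rm rms}^2\le2r_t.
$$

Each $f_\eta(x_t)$ is integrable, because $f_\eta$ is Lipschitz and $\|x_{t+1}-x_t\|\le\alpha\|d_t\|$. Taking expectations in (8) gives

$$
\mathbb E\|\mathcal G_{\eta,\alpha}(x_t)\|^2\le\frac2\alpha\,\mathbb E\bigl[f_\eta(x_t)-f_\eta(x_{t+1})\bigr]+2r_t.
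$$

Averaging over $t=0,\dots,T-1$ and using $f_\eta(x_T)\ge f_{\inf}$ proves the inequality in (10). The equality holds because $R$ is uniform and independent of the iterates. $\blacksquare$

*Proof of Corollary 1:* Jensen's inequality gives $\bar L^2\le\mathfrak L_1$, and $5<16\sqrt{2\pi}$ gives $\theta_t\le\vartheta_t$. Hence $\bar L^2(1+\theta_t)\le\bar L^2+\zeta_\eta^2+\mathfrak L_1\vartheta_t$. Since $1/4<2e^{2\tau_{\rm l}^2}$, each term of (11) is at most the corresponding term of (12). $\blacksquare$

*Proof of Corollary 2:* The schedule gives $\theta_t\le S/\mathfrak s_T$, so $\theta_t\le S$ and $\mathfrak L_2\theta_t/K\le\mathfrak L_1S/T$. Thus $r_t\le\mathfrak R/T$, and (10) gives (14). By Jensen's inequality, $T=\mathcal O(\epsilon^{-2})$ rounds suffice. The algorithms use $2MKT|I_t|$ evaluations, where $|I_t|=\mathcal O(n\mathfrak s_T^2)$ for FedZOO and $|I_t|=\mathcal O(n\mathfrak s_T)$ for FedVRZO. Substituting the definition of $\mathfrak s_T$ gives the stated counts. $\blacksquare$
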